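# APEx in One Shift: A Short Proof of Privacy for Accuracy-Aware Data Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Analysts who explore sensitive data would rather state the accuracy they need than manage a privacy budget. The APEx system of Ge, He, Ilyas and Machanavajjhala lets them do so. Its main theorem bounds the privacy loss of an adaptive session by the costs actually charged, even though those costs can depend on the data. Existing arguments treat its mechanisms separately, and rely on a time reversal to handle the one that reuses its noise.

We give a short, self-contained proof of the full theorem. When the transition probabilities of the noise are multiplied, everything that changes under translation cancels, except for one Laplace factor at the last privacy level. A single translation inequality then covers every mechanism in APEx, including early stopping.

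## 1 Introduction

An owner who opens a sensitive table to outside analysts wants a bound on what the whole session reveals about any one row. The analysts want answers of known accuracy, and they choose each query after seeing the earlier answers.

APEx [5] serves both sides using differential privacy [2]. It converts each query and accuracy requirement into a noisy mechanism. It admits the mechanism if the *worst-case* cost fits in the remaining budget, and afterwards charges only the *actual* cost. The main theorem of [5], the APEx Privacy Guarantee, says that this accounting is sound.

### 1.1 The Challenge and The Problem

The difficulty lies in the multi-poking mechanism. It inspects increasingly accurate, correlated estimates, stops at a data-dependent time, and pays only for the last one. The proof in [5] is an induction over queries that calls on separate privacy theorems for the mechanisms. It asserts the early-stopping bound and relies on [6] for the correlated noise.

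The shortest complete proof that we can assemble from the literature has five parts:

- (a) the Laplace mechanism and post-processing, for the one-shot mechanisms [2, 3];
- (b) a Laplace convolution identity and a Markov chain reversal, which show that the correlated noise could have been generated backwards [1, 6];
- (c) an argument that earlier estimates are post-processings of the last one, and that this remains valid under stopping [8, 13];
- (d) a coupling for top-$k$ selection [4, 14];
- (e) composition of output-dependent costs [7, 11].

Our goal is a proof with fewer parts that assumes none of these results.

### 1.2 Contributions and Solution Overview

- We read the law of the noise directly from the sampler that APEx runs, where it is a telescoping product (Lemma 4.1). This removes (b). We need no convolution or reversal, and never even use that the later noise is Laplace distributed.
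- We replace (a), (c) and (d) by that one lemma, applied with two choices of a constant shift. Early stopping needs no separate argument.
- We obtain the guarantee by multiplying the one-round bounds (Theorem 4.3), which is the standard argument for (e). The result covers real-valued answers as well as discrete ones.

The theorem is due to Ge et al. Shifting noise to reproduce an output is the known technique of randomness alignment [14, 15], and the closest calculation to our lemma is the two-level one in [6]. Our contribution is the shorter route. Appendix B gives detailed credits.

### 1.3 Organization

Section 2 fixes notation and Section 3 describes APEx. Section 4 contains the whole proof, and Section 5 concludes. Appendix A has two side checks on the sampler, and Appendix B discusses related work.

## 2 Preliminaries and Background

Tables $D,D'$ are *neighbors* if one is obtained from the other by adding a row. For measures, $\mu\le\mu'$ means that $\int f\,d\mu\le\int f\,d\mu'$ for every measurable $f\ge0$. All sets and maps below are assumed measurable.

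**Definition 2.1 (Differential Privacy [2]).** An algorithm whose output has law $P_D$ on table $D$ is *$B$-differentially private* if $P_D\le e^{B}P_{D'}$ for all neighbors $D,D'$.

**Workloads.** A query involves $L$ predicates, which determine a partition of the public row domain. Let $x$ and $x'$ be the histograms of neighbors $D$ and $D'$ over this partition. The predicate counts on $D$ are $Wx$ for a $0/1$ matrix $W$.

Write $\|Q\|_1$ for the largest $\ell_1$ norm of a column of a matrix $Q$. Since $x'-x$ is plus or minus a standard basis vector, $h=Qx'-Qx$ is plus or minus a column of $Q$. Hence

$$\|h\|_1\le\|Q\|_1,\qquad\text{and if } Q=W,\text{ any two entries of } h \text{ differ by at most } 1. \tag{1}$$

**Noise.** Laplace noise of *rate* $\lambda$ has density $\frac\lambda2e^{-\lambda|s|}$. Given a noise value $s$ and rates $\lambda<\lambda'$, the routine RelaxPrivacy of Koufogiannis et al. draws a new value $t$ from the law [6, Eq. (25)]

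$$\frac{\lambda}{\lambda'}\,e^{-(\lambda'-\lambda)|s|}\,\delta_s(dt)+\frac{\lambda'^2-\lambda^2}{2\lambda'}\,e^{\lambda|s|-\lambda'|t|-\lambda|t-s|}\,dt. \tag{2}$$

This is the specification of the routine, and it is all that we take from [6].

## 3 APEx Overview

**Accuracy Translator.** The translator turns a query $q$ and an accuracy requirement $(\alpha,\beta)$ into candidate mechanisms, without reading the table. Each candidate has a matrix $Q$ with $n$ rows, a scale $\Delta>0$, and privacy levels

$$0<\epsilon^{(0)}<\dots<\epsilon^{(m-1)}=\epsilon^u .$$

Put $\lambda_j=\epsilon^{(j)}/\Delta$. The noise $\eta_0\in\mathbb R^n$ has independent Laplace entries of rate $\lambda_0$. Each later $\eta_j$ is obtained by applying (2), with rates $\lambda_{j-1}<\lambda_j$, independently to the entries of $\eta_{j-1}$.[^1] The law of the noise does not involve the table, so we may regard all of it as drawn in advance.

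The mechanism inspects $y_j=Qx+\eta_j$ for $j=0,1,\dots$. On stopping at $j$, it returns an answer $\omega$ and the cost $\epsilon=\epsilon^{(j)}$. Both the decision to stop at $j$ and the answer are functions of $y_0,\dots,y_j$. Table 1 lists the mechanisms of [5] in this form.

| Mechanism | $Q$ | $\Delta$ | Levels | Answer |
|---|---|---|---|---|
| Laplace (LM) | $W$ | $\lVert W\rVert_1$ | one | $y_0$, its indices above a threshold $c$, or its top $k$ indices |
| Strategy (WCQ-SM, ICQ-SM) | strategy matrix $A$ | $\lVert A\rVert_1$ | one | $WA^+y_0$, or its indices above $c$ |
| Multi-poking (ICQ-MPM) | $W$ | $\lVert W\rVert_1$ | $\epsilon^{(j)}=\frac{j+1}{m}\epsilon^u$ | indices of $y_j$ above $c$ |
| Laplace top-$k$ (TCQ-LTM) | $W$ | $k$ | one | top $k$ indices of $y_0$ |

*Table 1: The mechanisms of APEx. ICQ-MPM stops at the first $j$ for which every entry of $y_j$ is at distance at least $\alpha(\frac{m}{j+1}-1)$ from $c$. Ties in top-$k$ selection are broken by index.*

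**Privacy Analyzer.** The owner fixes a budget $B\ge 0$. Let $B_{i-1}$ be the total cost of the first $i-1$ rounds. In round $i$, the analyzer discards every candidate with $B_{i-1}+\epsilon^u>B$. If none remains, it denies the query by returning $(\omega_i,\epsilon_i)=(\bot,0)$. Otherwise it selects a remaining candidate without reading the table, runs it with fresh noise, and returns its output $(\omega_i,\epsilon_i)$. This description covers both the optimistic and the pessimistic mode of [5].

[^1]: The pseudocode of ICQ-MPM in [5] passes the privacy levels to RelaxPrivacy without showing the division by $\|W\|_1$. The accuracy proof in [5, Appendix A.3] uses the divided rates, as we do. Appendix A.2 below shows that the division is necessary.

## 4 Privacy Analysis

We first bound the effect of translating the noise, and then deduce the guarantee.

### 4.1 Shifting the Noise

For a set $E$ of paths $\eta=(\eta_0,\dots,\eta_j)$ and a vector $v\in\mathbb R^n$, let $E+v$ consist of the paths $(\eta_0+v,\dots,\eta_j+v)$ with $\eta\in E$.

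**Lemma 4.1 (Shift).** *For all $j$, $E$ and $v$,*

$$\Pr[\eta\in E]\le e^{\lambda_j\|v\|_1}\Pr[\eta\in E+v].$$

*Proof.* By (2), the increment $u=t-s$ has law $e^{\lambda|s|-\lambda'|t|}\,\kappa(du)$, where

$$\kappa(du)=\frac{\lambda}{\lambda'}\,\delta_0(du)+\frac{\lambda'^2-\lambda^2}{2\lambda'}\,e^{-\lambda|u|}\,du$$

does not depend on $s$. Let $\kappa_r$ be the $n$-fold product of this measure for the rates $\lambda_{r-1}<\lambda_r$. Describe a path by $\eta_0$ and its increments $u_r=\eta_r-\eta_{r-1}$. With respect to $\nu=d\eta_0\,\kappa_1(du_1)\cdots\kappa_j(du_j)$, the path has density

$$\Big(\frac{\lambda_0}2\Big)^{n}e^{-\lambda_0\|\eta_0\|_1}\prod_{r=1}^{j}e^{\lambda_{r-1}\|\eta_{r-1}\|_1-\lambda_r\|\eta_r\|_1}=\Big(\frac{\lambda_0}2\Big)^{n}e^{-\lambda_j\|\eta_j\|_1}.$$

Shifting the path by $v$ translates $\eta_0$ and fixes the increments, so it preserves $\nu$. By the triangle inequality, it multiplies the density by at least $e^{-\lambda_j\|v\|_1}$. Integrating over $E$ proves the lemma. ∎

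### 4.2 Overall Privacy Guarantee

We use the interaction model of [5, Section 6.1]. The *transcript* after $i$ rounds is $T_i=(t_1,\dots,t_i)$, where $t_r=(q_r,\alpha_r,\beta_r,\omega_r,\epsilon_r)$. Its cost is $B_i=\epsilon_1+\dots+\epsilon_i$. The analyst chooses $(q_r,\alpha_r,\beta_r)$ by an arbitrary randomized function of $T_{r-1}$, with no access to the table. Let $P_D$ be the law of $T_i$ on table $D$, and let $\epsilon_i^u$ be the worst-case cost of the mechanism run in round $i$.

**Definition 4.2 (Valid Transcripts [5]).** $T_i$ is *valid* if $B_{i-1}\le B$ and either $\omega_i=\bot$ or $B_{i-1}+\epsilon_i^u\le B$.

**Theorem 4.3 (APEx Privacy Guarantee [5]).** *For every budget $B$, analyst, number of rounds $i$, and pair of neighbors $D,D'$:*

1. *Every valid transcript has $B_i\le B$, and APEx produces only valid transcripts.*
2. *$e^{-B_i}\,P_D(dT_i)\le P_{D'}(dT_i)$.*

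Part 2 gives the inequality stated in [5],

$$\Pr[T_i\mid D]\le e^{B_i}\Pr[T_i\mid D'].$$

It holds for the probability of each transcript, and almost everywhere for densities with respect to any common reference measure. The two parts together give $P_D\le e^BP_{D'}$, so the session is $B$-differentially private.

*Proof.* For part 1, a denied query costs $0$ and an answered query costs at most $\epsilon_i^u$. Validity therefore implies $B_i\le B$. The analyzer's test then makes the next transcript valid, and the claim follows from $B_0=0$. We turn to part 2.

**One round.** Fix the past transcript, the next query, and the analyzer's decision, including the chosen mechanism and its parameters. Let $\mu_D$ be the law of the output $(\omega,\epsilon)$. We claim that

$$e^{-\epsilon}\,\mu_D(d\omega,d\epsilon)\le\mu_{D'}(d\omega,d\epsilon). \tag{3}$$

For a denial, both sides are the point mass at $(\bot,0)$. Otherwise, split the outputs into finitely many classes according to their cost $\epsilon^{(j)}$ and, for TCQ-LTM, also their answer. It suffices to check (3) on a set $O$ of outputs within one class.

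Let $E$ and $E'$ be the sets of paths $(\eta_0,\dots,\eta_j)$ that produce an output in $O$ on $D$ and on $D'$, respectively. Put $h=Qx'-Qx$. We exhibit $v$ with $\|v\|_1\le\Delta$ and $E+v\subseteq E'$.

- *Case 1: any mechanism other than TCQ-LTM.* Take $v=-h$. By (1), $\|v\|_1\le\|Q\|_1=\Delta$. Since $Qx'+\eta_r+v=Qx+\eta_r$ for all $r\le j$, the shifted run on $D'$ sees the same $y_0,\dots,y_j$. It stops at the same time with the same answer.

- *Case 2: TCQ-LTM.* Let $h^*$ be the largest entry of $h$. Take $v[\ell]=h^*-h[\ell]$ for the $k$ indices in the answer, and $v[\ell]=0$ elsewhere. By (1), these entries lie in $[0,1]$, so $\|v\|_1\le k=\Delta$. In the shifted run on $D'$, each winning noisy count changes by exactly $h^*$, and every other one changes by $h[\ell]\le h^*$. The same indices win, in the same order.

Since $\lambda_j\Delta=\epsilon^{(j)}$, Lemma 4.1 gives

$$\mu_D(O)=\Pr[\eta\in E]\le e^{\epsilon^{(j)}}\Pr[\eta\in E+v]\le e^{\epsilon^{(j)}}\mu_{D'}(O),$$

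which proves (3).

**All rounds.** Let $R_D(T_{r-1},dt_r)$ be the law of the next entry given the past transcript. The remaining budget can be read from $T_{r-1}$. So, given $T_{r-1}$, the query and the analyzer's decision have the same law on $D$ and $D'$. Averaging (3) over them gives $e^{-\epsilon_r}R_D(T_{r-1},dt_r)\le R_{D'}(T_{r-1},dt_r)$. Therefore

$$e^{-B_i}P_D(dT_i)=\prod_{r=1}^ie^{-\epsilon_r}R_D(T_{r-1},dt_r)\le\prod_{r=1}^iR_{D'}(T_{r-1},dt_r)=P_{D'}(dT_i).$$

Here the products denote iterated integration. Replacing the factors one at a time can only increase the integral of a nonnegative function. ∎

## 5 Conclusions

We proved the privacy guarantee of APEx from one fact: translating a noise path costs no more than translating a Laplace vector at the path's last level. The proof uses neither the accuracy formulas nor the particular stopping test. It therefore applies unchanged to other translators that do not read the table, and to other stopping rules based on the estimates seen so far. Case 1 also shows that multi-poking could release all of those estimates at no extra cost.

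## A Theorems and Proofs

These checks concern the specification of the sampler. Section 4 does not use them.

### A.1 Total Mass of RelaxPrivacy

By symmetry, take $s\ge0$, and put $\rho=e^{-(\lambda'-\lambda)s}$. The atom in (2) and the regions $t<0$, $0<t<s$ and $t>s$ have masses

$$\frac{\lambda\rho}{\lambda'},\qquad\frac{\lambda'-\lambda}{2\lambda'},\qquad\frac{(\lambda'+\lambda)(1-\rho)}{2\lambda'},\qquad\frac{(\lambda'-\lambda)\rho}{2\lambda'}.$$

These sum to $1$, so (2) is a probability law.

### A.2 Rates in the Multi-Poking Mechanism

Suppose ICQ-MPM drew $\eta_0$ at rate $\epsilon^{(0)}/\|W\|_1$ but then applied (2) with the undivided levels as rates. We show that (3) would fail.

Take two predicates satisfied by a common row of $D$, so that $\|W\|_1=2$, and let $D'$ omit that row. Let $c$ exceed both counts, let $m=10$, and put $a=\epsilon^{(0)}$. Multiplying as in Lemma 4.1 shows that $(\eta_0,\eta_1)$ has density proportional to

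$$\exp\big(\tfrac a2\|\eta_0\|_1-2a\|\eta_1\|_1\big)$$

with respect to a shift-invariant measure.

Consider the output that reports both predicates at cost $\epsilon^{(1)}=2a$. Its set of paths $E$ on $D$ contains a nonempty open set, so it has positive probability. Its set of paths on $D'$ is exactly $E+(1,1)$.

On $E$, both entries of $\eta_1$ are positive. The shift therefore raises $\|\eta_1\|_1$ by exactly $2$ and $\|\eta_0\|_1$ by at most $2$, and so multiplies the density by at most $e^{-3a}$. This output is at least $e^{3a}$ times as likely on $D$ as on $D'$, although it is charged only $2a$.

## B Related Work

**Gradual release.** Koufogiannis et al. [6] introduced (2) and proved that releasing a prefix of the estimates costs only its last level. In their two-level calculation (Theorem 10, Eq. (23)), the private value cancels from the increment. This is the closest precursor of Lemma 4.1. Ligett et al. [8] defined ex-post privacy and used the backward form of the noise. Whitehouse et al. [13] treated stopping times and adaptive levels, and Andersson et al. [1] extended the backward construction to other noise families. We work with the forward sampler throughout. The cancellation we use is the familiar one in a Doob $h$-transform of a random walk.

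**Randomness alignment.** Shifting the winners' noise comes from the analysis of report-noisy-max [3]. It is used for top-$k$ selection in [4, Lemma 5.1], [5] and [14], and Case 2 is a variant of it. Ding et al. [14] give a general alignment lemma for independent noise. Their top-$k$ shift depends on the losers' noise, because they also release gaps. Our shifts are constant on each class of outputs, so translation invariance suffices, and they apply to the correlated noise of multi-poking as well.

**Privacy filters.** Rogers et al. [10] introduced filters for adaptively chosen privacy parameters. Composition of output-dependent costs appears in [11, Lemmas 5.1 and 5.2] and [7, Theorem 19]. The last step of our proof is their pure-privacy case, and we claim no novelty for it. Recent work [9, 12] studies finer filters. It addresses the accounting step, whereas our simplification lies in the analysis of the mechanisms.
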